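# FLIP AND COMPARE: A SHORT PROOF THAT THREE HADAMARD ROUNDS ARE GAUSSIAN TO ORDER $1/d$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotation-based quantizers rely on a few randomized Hadamard rounds to make each coordinate of a vector nearly Gaussian. The main theorem of the HybridQuant paper quantifies this in Kolmogorov distance: a spike in dimension $d$ is at constant distance after one round, at order $d^{-1/2}$ after two, and at $O(\log d/d)$ after three. The last bound is the difficult part. It is supported there by five lemmas, two of which are sketches based on local limit theorems. We prove it with two elementary lemmas and Esseen's smoothing inequality. The idea is to flip a random set of signs in the middle round, in two independent ways. A cosine identity shows that the two resulting characteristic functions can rarely both be large. The argument removes the logarithm, giving the sharp order $1/d$. It works for every Hadamard matrix, and one further truncation extends it from spikes to all inputs.

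## 1 INTRODUCTION

A randomized Hadamard round multiplies a vector by independent signs and then by a normalized Hadamard matrix. HybridQuant (Anonymous, 2026) applies three rounds so that a code designed for Gaussian data can compress a key–value cache. Theorem 4.1 of that paper, which we call the source, justifies the number three. Most of that theorem follows quickly from classical inequalities. The exception is the upper bound after three rounds.

**The obstacle.** Given the earlier rounds, an output coordinate is a weighted sum of independent signs. The Berry–Esseen bound for such a sum is never below order $d^{-1/2}$. To reach $1/d$ by Fourier inversion, one must control its characteristic function up to frequencies of order $d$. That function is a product of $d$ cosines with dependent arguments. The source counts the arguments that are far from $\pi\mathbb Z$, which requires fine information about their individual and pairwise laws.

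**Compare two products.** We do not locate any of the arguments. If $|s-t|\le1$, then $|\cos s\cos t|\le e^{-(s-t)^2/4}$, wherever $s$ and $t$ lie. It is therefore enough to know how the weights *move* when some signs are flipped. Each weight moves little because the matrix entries are small, and orthogonality determines the total squared movement exactly.

**Contributions.**

- **A short proof** (Theorem 4.1): all bounds of the source's theorem, with $C\log d/d$ improved to $C/d$. The new argument is Appendix C.
- **An extension** (Theorem 4.2): the bound $C/d$ for every input. The source lists both the sharp rate and general inputs as open.

Table 1: Results and where they are proved.

| Claim | Status in the source | Here |
|---|---|---|
| One and two rounds; lower bounds | proved | standard arguments, Appendix B |
| Three rounds, spike, $O(\log d/d)$ | proof sketch | Appendix C |
| Three rounds, spike, $O(1/d)$ | conjectured | the same proof |
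| Three rounds, every input | open | Appendix D |

## 2 RELATED WORK

**Hadamard rounds.** The flattening effect of one round was used by Ailon & Chazelle (2009). For two rounds and any input, Ben-Basat et al. (2026) obtain Kolmogorov distance $1.28/\sqrt d$; they use a third round to control dependence between coordinates. Zilca & Mendelson (2026) prove a two-round bound of order $\sqrt{\log d/d}$ and the binomial lower bound for a spike. The only earlier argument we know for a three-round rate below $d^{-1/2}$ is Appendix G of the source. We keep its starting point, which is to condition on the weights and apply the smoothing inequality.

**Random weights.** Klartag & Sodin (2012) showed that weights drawn uniformly from the sphere improve the Berry–Esseen rate to $1/d$. Theorem 4.2 is an analogue for Hadamard weights, and our low-frequency estimate and truncation follow the same standard pattern as theirs. At high frequencies they use an inequality for the uniform measure on the sphere, which does not cover our discrete weights.

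**Symmetrization.** Squaring an average to create two conditionally independent copies is Weyl's differencing device. It underlies the symmetrization inequality of Götze (1979) and the decoupling of Costello, Tao & Vu (2006). Bentkus & Götze (1997) obtain rates of order $1/n$ for quadratic forms by bounding a product of characteristic functions at two frequencies; we compare two weight vectors at one frequency. Adapting the decoupling to the frequency is familiar from subgraph counts (Berkowitz, 2018; Cohen Antonir et al., 2026). Our contribution is to combine flips of a fixed size with the cosine inequality above, which leaves no arithmetic estimate to prove.

## 3 METHOD

Let $d\ge2$, and let $H$ be any orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Orthogonality of two rows forces $d$ to be even. Let $D,D_1,D_2,\dots$ be independent diagonal matrices of independent uniform signs. For an input $x$ scaled to $\|x\|_2=\sqrt d$, put
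$$y^{(0)}=x,\qquad y^{(r)}=HD_r\,y^{(r-1)}.$$
A *spike* is $\sqrt d$ times a standard basis vector. Write $d_{\mathrm K}(X)=\sup_t|\mathbb P(X\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function.

**The last round: a sum of signs.** For a unit vector $c$ and independent uniform signs $\epsilon_k$, define
$$X_c=\sum_k c_k\epsilon_k,\qquad \Delta(c)=d_{\mathrm K}(X_c),\qquad \varphi_c(u)=\mathbb Ee^{\mathrm iuX_c}=\prod_k\cos(uc_k).$$
Given $D_1,\dots,D_{R-1}$, each coordinate $y_i^{(R)}$ has the law of $X_c$ with $c=y^{(R-1)}/\sqrt d$. Its conditional distance from $\Phi$ is thus $\Delta_R:=\Delta(y^{(R-1)}/\sqrt d)$. Averaging the conditional distribution functions gives
$$d_{\mathrm K}(y_i^{(R)})\le\mathbb E\Delta_R.\tag{1}$$

**The round before: random weights.** For $R\ge2$ the weights have the form $c=HDz$, with $D=D_{R-1}$ and $z=y^{(R-2)}/\sqrt d$. We fix the unit vector $z$ and average over $D$. For a spike and $R=3$, the vector $z$ is *flat*: $|z_j|=d^{-1/2}$ for all $j$.

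## 4 THEORY

The first result is the source's Theorem 4.1, strengthened by removing the logarithm and the restriction to large $d$. Throughout, $C$ denotes an absolute constant and $i$ is any coordinate.

**Theorem 4.1 (One, two and three rounds).**

(a) *One round.* For a spike, $y_i^{(1)}$ is a uniform sign, and $d_{\mathrm K}(y_i^{(1)})=\Phi(1)-\frac12$.

(b) *At least two rounds.* Fix $R\ge2$, an input, $D_1,\dots,D_{R-2}$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $D_{R-1}$,
$$\Delta_R\le0.56\sqrt{2\log(2d/\delta)/d}.$$
Moreover, $\mathbb E_{D_{R-1}}\Delta_R\le0.894\,d^{-1/2}$.

(c) *Two versus three rounds.* For a spike, $y_i^{(2)}$ has the law of $(2B-d)/\sqrt d$ with $B\sim\mathrm{Bin}(d,\frac12)$, and
$$d_{\mathrm K}(y_i^{(2)})\ge\frac12\binom d{d/2}2^{-d}\ge\frac1{2\sqrt{2d}},\qquad\quad \frac3{8(d+1)}\le d_{\mathrm K}(y_i^{(3)})\le\frac Cd.$$

**Theorem 4.2 (Three rounds suffice for every input).** Fix $R\ge3$, an input and $D_1,\dots,D_{R-3}$. Then $\mathbb E_{D_{R-2},D_{R-1}}\Delta_R\le C/d$. In particular, $d_{\mathrm K}(y_i^{(R)})\le C/d$.

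**Consequence for the design.** The worst-case distances after one, two and three rounds have exact orders $1$, $d^{-1/2}$ and $d^{-1}$. In each case a spike is a worst input up to a constant factor.

**What the proof no longer needs.** The source's three-round upper bound uses residues modulo 4, the variance of a fourth moment of the Walsh spectrum, a local limit theorem within a residue class, and a bivariate Edgeworth correction. It then splits the smoothing integral into four contributions. Appendix C uses none of these ingredients and splits the integral once. Its only inputs are the smoothing inequality and the fourth and eighth moments of a sum of signs.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** Our constant $C$ is large and gives no useful number at $d=128$. The source accompanies its theorem with two computed values at that dimension, which we do not recompute. The first, $0.0352$, agrees with the binomial bound in (c). The second, $0.0097$, comes from an average over 1500 sampled sign vectors (its Table 16). We claim no novelty for Appendix B, where the constant $0.56$ is imported from the Berry–Esseen theorem, as in the source. All our statements concern the law of one coordinate.

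**Conclusion.** The gain from the third round follows from two properties of a Hadamard matrix: it is orthogonal and its entries are small. Comparing two nearby sign patterns turns these properties directly into the optimal rate.

## AI USE STATEMENT

The text and proofs were produced by an AI system. They have not been refereed or formally verified. No proof relies on a computer calculation.

## A CLASSICAL TOOLS

We cite three results, each stated for an arbitrary unit vector $c$. The first two are needed only for part (b).

1. *Berry–Esseen* (Shevtsova, 2010): $\Delta(c)\le0.56\|c\|_3^3$.
2. *Hoeffding* (1963): $\mathbb P(|X_c|>t)\le2e^{-t^2/2}$ for $t>0$.
3. *Smoothing* (Feller, 1971, XVI.3, Lemma 2, with constants rounded up): for every $T>0$,
$$\Delta(c)\le\int_0^T\big|\varphi_c(u)-e^{-u^2/2}\big|\,\frac{du}u+\frac4T.\tag{2}$$

**Moments.** For a fixed unit vector $z$ and $c=HDz$,
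$$\mathbb E\|c\|_3^3\le\frac{2\sqrt{2/\pi}}{\sqrt d},\qquad \mathbb E\|c\|_4^4\le\frac3d,\qquad \mathbb E\|c\|_8^8\le\frac{105}{d^3}.\tag{3}$$
Indeed, each $c_k$ has the law of $X_z/\sqrt d$, and $\mathbb E|X_z|^p\le\mathbb E|g|^p$ for $p\ge3$ and a standard Gaussian $g$.

This comparison is classical (see Eaton, 1970) and has a brief proof. Let $F=|\cdot|^p$, fix $s\in\mathbb R$, and put $h(t)=\frac12[F(s+\sqrt t)+F(s-\sqrt t)]$. Since $F''$ is convex,
$$h'(t)=\tfrac14\int_0^1\big[F''(s+w\sqrt t)+F''(s-w\sqrt t)\big]\,dw$$
is nondecreasing. Jensen's inequality gives $\mathbb EF(s+a\epsilon)=h(a^2)\le\mathbb Eh(a^2g^2)=\mathbb EF(s+ag)$ for a uniform sign $\epsilon$. Now replace the signs in $X_z$ by independent Gaussians one at a time.

**Cosines.** For $|t|\le1$,
$$(1-t^4/4)\,e^{-t^2/2}\le\cos t\le e^{-t^2/2}.\tag{4}$$
The left inequality follows from $e^{t^2/2}\cos t\ge(1+t^2/2)(1-t^2/2)$. The right one follows by integrating $\tan w\ge w$ over $[0,|t|]$.

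## B ONE ROUND, TWO ROUNDS AND THE LOWER BOUNDS

*Proof of Theorem 4.1(a).* The coordinate is a fixed sign times one diagonal entry of $D_1$. Its distance from $\Phi$ is $\max\{\Phi(1)-\frac12,\,1-\Phi(1)\}=\Phi(1)-\frac12$. □

*Proof of Theorem 4.1(b).* With $c=HDz$ as in Section 3, Berry–Esseen gives $\Delta_R\le0.56\|c\|_3^3\le0.56\|c\|_\infty$. By Hoeffding's inequality and a union bound, $\|c\|_\infty\le\sqrt{2\log(2d/\delta)/d}$ with probability at least $1-\delta$. The bound on the mean follows from (3), since $0.56\cdot2\sqrt{2/\pi}<0.894$. □

*Proof of the lower bounds in Theorem 4.1(c).* Because $\Phi$ is continuous, $d_{\mathrm K}$ is at least half the mass of any atom.

For a spike, $y^{(1)}\in\{\pm1\}^d$, so $\sqrt d\,y_i^{(2)}$ is a sum of $d$ independent uniform signs. Its atom at zero has mass $q=\binom d{d/2}2^{-d}$, and
$$q^2=\prod_{k=1}^{d/2}\Big(1-\frac1{2k}\Big)^2\ge\frac14\prod_{k=2}^{d/2}\Big(1-\frac1k\Big)=\frac1{2d}.$$

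Next, $d\,y_i^{(3)}=\zeta^\top W\eta$, where $W=\sqrt dH$, $\eta=D_2y^{(1)}$ and $\zeta_k=W_{ik}(D_3)_{kk}$ all have entries $\pm1$. Reversing one entry of $\zeta$ or $\eta$ changes this form by twice a sum of $d$ signs, which is a multiple of 4. Hence $y_i^{(3)}$ takes at most $d+1$ values in $[-2,2]$. It has mean 0 and variance 1, so by Chebyshev's inequality these values carry mass at least $3/4$. One of them has mass at least $3/(4(d+1))$. □

## C THREE ROUNDS: THE UPPER BOUND FOR A SPIKE

In both lemmas $z$ is a fixed unit vector and $c=HDz$. The first reduces the problem to a crude decay estimate, and the second supplies that estimate.

**Lemma C.1 (Polynomial decay suffices).** Let $A,T>0$. If $\mathbb E|\varphi_c(u)|\le Au^{-4}$ for $1\le u\le T$, then
$$\mathbb E\Delta(c)\le\frac{A+30}d+\frac4T.$$

*Proof.* For every $u>0$,
$$\big|\varphi_c(u)-e^{-u^2/2}\big|\le\tfrac14u^4e^{-u^2/2}\|c\|_4^4+2u^8\|c\|_8^8.\tag{5}$$
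If some $|uc_k|>1$, this holds because the last term exceeds 2. Otherwise, multiply the inequalities (4) at $t=uc_k$, and use $\|c\|_2=1$ and $\prod(1-a_k)\ge1-\sum a_k$ for $a_k\in[0,1]$.

Take expectations in (2) and split the integral at $U=d^{1/4}$. By (5) and (3), frequencies below $U$ contribute at most
$$\frac3{4d}\int_0^\infty u^3e^{-u^2/2}\,du+\frac{210}{d^3}\int_0^Uu^7\,du\le\frac{28}d.$$
Since $e^{-u^2/2}\le8u^{-4}$, the frequencies $U\le u\le T$, if there are any, contribute at most
$$(A+8)\int_U^\infty u^{-5}\,du=\frac{A+8}{4d}.\qquad\square$$

**Lemma C.2 (Flip and compare).** If $z$ is flat and $1\le u\le d/64$, then
$$\big(\mathbb E|\varphi_c(u)|\big)^2\le e^{-u/8}+u^{-8}.$$

*Proof.* **Flip.** Let $m=\lfloor d/(4u)\rfloor$, so that $m\ge16$ and $m\ge d/(8u)$. Choose uniform $m$-element subsets $S,S'$ of $\{1,\dots,d\}$, independently of each other and of $D$. Let $b$ and $b'$ be the vectors obtained from $HDz$ by reversing the signs of $D$ on $S$ and on $S'$, respectively. Each has the law of $c$, and given $D$ they are independent and identically distributed. By Cauchy–Schwarz,
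$$\big(\mathbb E|\varphi_c(u)|\big)^2\le\mathbb E_D\Big[\big(\mathbb E_S|\varphi_b(u)|\big)^2\Big]=\mathbb E\big|\varphi_b(u)\varphi_{b'}(u)\big|.\tag{6}$$

**Compare.** For real $s,t$ with $|s-t|\le1$, the product formula and (4) give
$$|\cos s\cos t|=\frac{|\cos(s+t)+\cos(s-t)|}2\le\frac{1+\cos(s-t)}2=\cos^2\frac{s-t}2\le e^{-(s-t)^2/4}.$$
Multiplying over the coordinates,
$$|\varphi_b(u)\varphi_{b'}(u)|\le e^{-u^2\|b-b'\|_2^2/4}\qquad\text{whenever }\|b-b'\|_\infty\le1/u.\tag{7}$$
Now $b-b'=Hv$, where $|v_j|=2|z_j|=2/\sqrt d$ on the symmetric difference $S\triangle S'$ and $v_j=0$ elsewhere. Put $r=|S\triangle S'|\le2m$. The size of the entries of $H$ and its orthogonality give, respectively,
$$\|b-b'\|_\infty\le\frac{\|v\|_1}{\sqrt d}\le\frac{4m}d\le\frac1u,\qquad\quad\|b-b'\|_2^2=\|v\|_2^2=\frac{4r}d.$$
So when $r\ge m$, the product in (7) is at most $e^{-u^2m/d}\le e^{-u/8}$. It is always at most 1.

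**Bound the overlap.** If $r<m$, then $|S\cap S'|>m/2$. A fixed set of $k$ indices lies in $S'$ with probability at most $(m/d)^k$. Conditioning on $S$ and taking a union bound over its subsets of size greater than $m/2$,
$$\mathbb P(r<m)\le2^m(m/d)^{m/2}=(4m/d)^{m/2}\le u^{-8}.\tag{8}$$
The right side of (6) is therefore at most $e^{-u/8}+u^{-8}$. □

*Proof of the upper bound in Theorem 4.1(c).* For a spike, $z=y^{(1)}/\sqrt d$ is flat for every $D_1$. Since $u^8e^{-u/8}$ is bounded on $u\ge1$, Lemma C.2 gives the hypothesis of Lemma C.1 with $T=d/64$ and an absolute constant $A$. By (1),
$$d_{\mathrm K}(y_i^{(3)})\le\mathbb E\Delta_3\le\frac{A+286}d.\qquad\square$$

This completes the proof of Theorem 4.1.

## D THREE ROUNDS: EVERY INPUT

When $z$ is not flat, we flip only coordinates of moderate size.

*Proof of Theorem 4.2.* Fix a unit vector $z$, let $c=HDz$, and put
$$\kappa=\big(d\|z\|_4^4\big)^{1/2}\ge1,\qquad J=\{j:\tfrac14\le dz_j^2\le4\kappa^2\}.$$
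Indices with $dz_j^2<\frac14$ contribute at most $\frac14$ to $\sum_jz_j^2$. Those with $dz_j^2>4\kappa^2$ contribute at most $d\|z\|_4^4/(4\kappa^2)=\frac14$. Thus $J$ contributes at least $\frac12$, and $|J|\ge d/(8\kappa^2)$.

Let $T=d/(128\kappa)$. For $4\kappa\le u\le T$, take $m=\lfloor d/(8\kappa u)\rfloor$. Then
$$m\ge16,\qquad m\ge\frac d{16\kappa u},\qquad\frac{4m}{|J|}\le\frac{4\kappa}u\le1.$$
Define $b,b',v,r$ as in Lemma C.2, but with $S,S'$ uniform $m$-element subsets of $J$. Inequalities (6) and (7) did not use flatness, so they still hold. The nonzero entries of $v$ now have absolute values between $1/\sqrt d$ and $4\kappa/\sqrt d$. Hence
$$\|b-b'\|_\infty\le\frac{8\kappa m}d\le\frac1u,\qquad\|b-b'\|_2^2\ge\frac rd.$$
The union bound in (8) gives $\mathbb P(r<m)\le(4m/|J|)^{m/2}\le(4\kappa/u)^8$. Therefore
$$\big(\mathbb E|\varphi_c(u)|\big)^2\le e^{-u/(64\kappa)}+(4\kappa/u)^8\le A_1^2(\kappa/u)^8$$
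for an absolute constant $A_1\ge4^4$. For $1\le u<4\kappa$ the last bound exceeds 1, so it holds there too. Lemma C.1 with $A=A_1\kappa^4$ yields
$$\mathbb E_D\Delta(HDz)\le\frac{A_1\kappa^4+30+512\kappa}d\le\frac{(A_1+542)\,\kappa^4}d.$$

Finally, take $z=y^{(R-2)}/\sqrt d=HD_{R-2}\big(y^{(R-3)}/\sqrt d\big)$. By Cauchy–Schwarz, $\kappa^4=d^2\|z\|_4^8\le d^3\|z\|_8^8$, so (3) gives $\mathbb E_{D_{R-2}}\kappa^4\le105$. Thus $\mathbb E\Delta_R\le105(A_1+542)/d$, and (1) gives the bound on $d_{\mathrm K}$. □
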